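# The Critical Window of the Graph Alignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated Erdős–Rényi graphs with constant mean degree $\lambda$ and correlation $s$ can be partially aligned if and only if $\lambda s>1$, that is, when their intersection has a giant component. We resolve this transition and show that it differs from the percolation transition. It is governed by $h(s)=2\log(1/s)-I(s)$, where $I(s)$ is the mutual information of two critically correlated Galton–Watson trees. When $h(s)>0$, alignment starts abruptly at $\lambda s=1+h(s)/(\kappa\log n)$, for a universal constant $\kappa$, long after the giant component has appeared. There the reachable overlap jumps from $n^{1-\Omega(1)}$ to at least order $n/\log^2n$. When $h(s)<0$, the optimal overlap is of order $n/\sqrt{\log n}$ throughout the window and is reached in polynomial time. The critical line $\lambda s=1$ thus carries a phase transition of its own. The proof describes the discrepancy between two posterior samples as an automorphism of a random subgraph of the intersection graph, and controls that subgraph through the trees attached to it.

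## 1. Introduction

Graph alignment asks for the vertex correspondence between two unlabelled graphs that are noisy copies of each other. For sparse random graphs, the known results tie its feasibility to the percolation of the common edges. We look inside the transition, to find where alignment starts and what makes it start.

**Correlated Erdős–Rényi model.** Independently, each pair in $[n]$ carries a two-coloured edge with probability $\lambda s/n$, a blue edge with probability $\lambda(1-s)/n$, a red edge with probability $\lambda(1-s)/n$, and otherwise nothing. The blue and two-coloured edges form $G$, and the red and two-coloured edges form $G'$. The intersection graph $J=G\wedge G'$ has mean degree $\mu=\lambda s$. We observe $G$ and the relabelled graph $H=G'^{\pi^*}$, where $\pi^*$ is a uniform permutation. The overlap of a possibly randomized estimator $\hat\pi(G,H)$ is
$$\operatorname{ov}(\hat\pi,\pi^*)=\#\{u:\hat\pi(u)=\pi^*(u)\}.$$

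**Alignment at the threshold.** Ganassali, Lelarge and Massoulié [GLM21] proved that the overlap cannot exceed the size of the giant component of $J$ by more than $o(n)$. They conjectured that a linear overlap is reachable whenever $\lambda s>1$, and Ding and Du [DD23b] proved this.

These results concern overlaps of order $n$. They do not say how many vertices can be matched at $\lambda s=1$. Nor do they say whether alignment starts with the giant component, which is born at $\lambda s-1\asymp n^{-1/3}$.

**Two constants.** Take a Poisson$(1)$ Galton–Watson tree. Give each vertex Poisson$(1/s-1)$ further children, each the root of a Poisson$(1/s)$ Galton–Watson tree. Doing this augmentation twice, independently, gives two unlabelled rooted trees: the local limit of $(G,G')$ at $\lambda s=1$. Let $I(s)\in(0,\infty]$ be their mutual information, and put
$$h(s)=2\log(1/s)-I(s).$$
Let $\alpha\approx0.338$ be Otter's constant. We show in Section 3.1 that there is $s_*\in[\sqrt\alpha,1)$ with $h>0$ on $(0,s_*)$ and $h<0$ on $(s_*,1)$.

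Let $\varrho(\mu)$ be the limiting maximal edge-to-vertex ratio of a subgraph of $G(n,\mu/n)$ [AS16]. Lemma 2 shows that
$$\kappa=\lim_{\varepsilon\downarrow0}\frac{\varrho(1+\varepsilon)-1}{\varepsilon}$$
exists and belongs to $[1/3,\infty)$.

**Main result.**

**Theorem 1.** *Fix $s\in(0,1)$ and $\theta\in\mathbb R$, and let $\lambda s=1+\theta/\log n$. There are constants $\delta,c,C>0$, depending on $s$ and $\theta$, such that:*

*(i) If $h(s)>0$ and $\kappa\theta<h(s)$, every estimator has overlap at most $n^{1-\delta}$ with high probability.*

*(ii) If $h(s)>0$ and $\kappa\theta>h(s)$, a sample from the posterior distribution has overlap between $cn/\log^2n$ and $Cn/\log^2n$ with high probability.*

*(iii) If $h(s)<0$, a polynomial-time estimator has overlap at least $cn/\sqrt{\log n}$ with high probability, and every estimator has expected overlap at most $Cn/\sqrt{\log n}$.*

The case $\theta=0$ concerns fixed parameters. On the line $\lambda s=1$, the $o(n)$ of [GLM21] is polynomially small for $s<s_*$ and is $\Theta(n/\sqrt{\log n})$ for $s>s_*$. For $0<\theta<h(s)/\kappa$, the graph $J$ has a giant component of order $n/\log n$, of which only a polynomially small fraction can be matched.

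For $s>\sqrt\alpha$, correlation can be detected by counting trees [MWXY24]. Below that value, detection has the same threshold as alignment.

**Theorem 2.** *In the setting of Theorem 1, let $s<\sqrt\alpha$. If $\kappa\theta<h(s)$, the law of $(G,H)$ is contiguous with respect to that of two independent $G(n,\lambda/n)$ graphs, and every estimator has overlap $O_{\mathbb P}(\sqrt n)$. If $\kappa\theta>h(s)$, the two laws are asymptotically singular.*

We do not treat the equality cases $h(s)=0$ and $\kappa\theta=h(s)$. In case (ii), the overlap of the best estimator is determined only up to logarithmic factors.

**Further related work.** Ding and Du [DD23a, DD23b] found the first-order thresholds for detection and recovery in terms of $\varrho$. Extrapolated to our window, their criterion would read $\kappa\theta=2\log(1/s)$. The true threshold is strictly lower, because of the term $I(s)$. Du [Du25] and Vassaux [Vas26] study which linear-size vertex sets can be aligned. Feng [Fen25] proved that strong detection is impossible for fixed parameters with $s<\sqrt\alpha$ and $\lambda s<1$.

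Our use of edge orbits in a truncated second moment descends from [WXY23, DD23a, Fen25]. The truncation in those works concerns the intersection graph, whereas ours also concerns the trees around it. The tree likelihood ratio and its recursion come from [GML24, PSSZ22], and its link with Otter's constant from [GMS24]. Proposition 1 below was suggested by an analogy with parking on critical trees [CH22, Con22].

## 2. Main results and global intuition

### 2.1 Some definitions

From now on $s$ is fixed and $\mu=1+(\theta+o(1))/\log n$. We write $I=I(s)$, $h=h(s)$ and $\varepsilon_n=(\log n)^{-1/4}$. "With high probability" is abbreviated w.h.p.

**Graphs.** Subgraphs are taken without isolated vertices. We write $v(S)$, $e(S)$ and $\operatorname{lf}(S)$ for the numbers of vertices, edges and leaves of $S$. The *excess* $\operatorname{ex}(S)$ is the sum of $(e-v)_+$ over the components of $S$. It is also the maximum of $e-v$ over the subgraphs of $S$, the empty one included.

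A *core* is a graph of minimum degree at least $2$ whose components all have positive excess. The largest core in a graph has the same excess as the graph. If $\sigma$ is an automorphism of $S$, then $S_\sigma$ is the subgraph induced by its fixed points. The next two lemmas are proved in Appendix B.

**Lemma 1.** *(a) At most $C^tt^\chi$ unlabelled graphs with at most $t$ edges have an automorphism whose quotient multigraph has excess at most $\chi$.*

*(b) For each $\nu\in(0,1)$ there are $\omega\in(0,1)$ and $C_\nu$ such that, for all $n$, the weights*
$$\zeta(S)=\nu^{v(S)}\,\omega^{\operatorname{lf}(S)}\,(\omega/n)^{\operatorname{ex}(S)}$$
*of the unlabelled graphs with at most $2n$ edges sum to at most $C_\nu$.*

*(c) Let $a\in[0,1]$. At most $(Ce/k)^{3k}k^{(1+a)k/2}$ unlabelled cores $S$ with excess $k$ and at most $e$ edges have an automorphism with $\operatorname{ex}(S_\sigma)\le ak$.*

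**Lemma 2.** *There is $\kappa\in[1/3,\infty)$ such that, whenever $\varepsilon\to0$ and $\varepsilon^3n\to\infty$, the nonempty subgraphs $S$ of $G(n,(1+\varepsilon)/n)$ satisfy*
$$\max_S\frac{\operatorname{ex}(S)}{v(S)}=(\kappa+o_{\mathbb P}(1))\,\varepsilon .$$
*W.h.p. every core among them has at most $3\varepsilon^2n$ vertices. For each $t>0$ there is $c>0$ such that, w.h.p., $\operatorname{ex}(S)\ge t\varepsilon v(S)$ implies $v(S)\ge c\varepsilon^2n$.*

Letting $\varepsilon\to0$ slowly identifies this $\kappa$ with the slope of $\varrho$.

Uniformly in $k\le c\log n$, a vertex lies in a tree component of $J$ of size $k$ with probability $(1+O(1/\log n))e^{-k}k^{k-1}/k!$. The Borel distribution has tail $O(k^{-1/2})$, so for each $c>0$,
$$\mathbb E\,\#\{\text{vertices not in a tree component of size}\le c\log n\}=O(n/\sqrt{\log n}).\tag{1}$$

**Poisson model.** We compute in the model where the three kinds of edges have independent Poisson multiplicities. With probability bounded below, no pair carries two edges. Conditioning on this gives the original model, up to a factor $1+O(1/n)$ in $\lambda$. Statements holding w.h.p. therefore transfer to the original model, and so do upper bounds on nonnegative expectations, up to a constant. For simple graphs with $O(n)$ edges, the two posteriors agree up to bounded factors, since their weights per common edge differ by a factor $1+O(1/n)$.

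First moments are computed by Mecke's formula. Prescribing some edges costs the product of their intensities, and the rest of the configuration is an independent sample of the model.

**Noise kernels.** Let $p$ be a Markov kernel and $b$ a finite measure on a countable set. Define a kernel $\Gamma$ on finite multisets as follows. Each particle survives with probability $s$ and then moves by $p$, and a Poisson process of intensity $b$ is added. Writing $y!$ for the product of the factorials of the multiplicities of $y$,
$$\Gamma(x,y)=\frac{e^{-|b|}}{y!}\sum_{\varphi}(1-s)^{|x|-|\operatorname{dom}\varphi|}\prod_{i\in\operatorname{dom}\varphi}s\,p(x_i,y_{\varphi(i)})\prod_{j\notin\operatorname{im}\varphi}b(y_j),\tag{2}$$
where $\varphi$ ranges over the partial injections from the particles of $x$ to those of $y$. The following is a form of the classical loop expansion of the free Bose gas.

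**Lemma 3.** *The measure $x\mapsto\Gamma(x,x)$ is the convolution $W*\exp(\Lambda)$, where $\exp$ is the convolution exponential. Here $W$ is the law of the multiset of positions visited by a Poisson$(b)$ family of particles, each run until its death (the "open trajectories"), and*
$$\Lambda=\sum_{l\ge1}\frac{s^l}{l}\sum_{y_1,\dots,y_l}p(y_1,y_2)\cdots p(y_l,y_1)\,\delta_{\{y_1,\dots,y_l\}}.$$

*Proof.* For $y=x$, the map $\varphi$ in (2) splits into paths and cycles, and its weight factorizes. Apply the exponential formula. The cycles give $\exp(\Lambda)$. The paths have total weight $|b|$, so together with the factor $e^{-|b|}$ they give $W$. ∎

### 2.2 General intuition on the main result

Consider common subgraphs with $v$ vertices and excess $k$, made mostly of long paths. Two independent graphs share about $n^{-k}s^{-2v}$ of them in expectation. Asking that the trees attached along the two copies look correlated costs a further factor $e^{-Iv}$.

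So a common subgraph carries information when $k\log n>hv$. By Lemma 2, the best available ratio $k/v$ is $\kappa\theta/\log n$. If $h<0$, large trees already suffice. The main difficulty is to show that nothing else carries information.

Let $Q$ be the law of $G$, and let $\Gamma$ be the kernel taking $G$ to $G'$. The likelihood ratio of $(G,H)$ with respect to $Q\otimes Q$ is
$$L=\frac1{n!}\sum_\sigma\frac{\Gamma(G^\sigma,G')}{Q(G')}.$$
Let $\tilde\pi$ be a posterior sample and $\sigma=(\pi^*)^{-1}\tilde\pi$. Then $\operatorname{ov}(\tilde\pi,\pi^*)$ is the number $\operatorname{Fix}(\sigma)$ of fixed points of $\sigma$. By reversibility, the law of $(G,G',\sigma)$ is $\mathbb M/L$, where
$$\mathbb M(G,G',\sigma)=\frac1{n!}\,\Gamma(G,G')\,\Gamma(G',G^\sigma).$$

Apply Lemma 3 on $\{\text{pairs}\}\times\{0,1\}$, with moves $(e,0)\to(e,1)\to(\sigma^{-1}e,0)$. An edge orbit $O$ wound $j$ times has weight $s^{2j|O|}/j$. Hence the loops add up to a $\sigma$-invariant multigraph $K$ with weight $s^{2e(K)}$. By the orbit–stabilizer formula, $\mathbb M$ is generated as follows.

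1. Give mass $s^{2e(K)}$ to each unlabelled multigraph $K$, and place it uniformly in $[n]$.
2. Let $\sigma$ be a uniform automorphism of $K$, extended by a uniform permutation of the other vertices.
3. Obtain $G$ and $G'$ by adding the open trajectories to $K$.

We regard $K\subseteq G\wedge G'$ as part of the sample, under both $\mathbb M$ and $\mathbb P=\mathbb M/L$. Informally, two posterior samples agree only on $K$, and we must show that $K$ is small.

Fix $\xi>\max(\kappa\theta,0)$, taking $\xi<h$ in case (i). By Lemma 2, and monotonicity if $\theta\le0$, w.h.p.
$$\operatorname{ex}(S)\log n\le\xi\,v(S)\quad\text{for all }S\subseteq G\wedge G'.\tag{3}$$
Call a simple graph *admissible* if all its subgraphs satisfy this inequality. By Lemma 1(a) with the identity automorphism, at most $C_1^v$ unlabelled admissible graphs have at most $v$ vertices.

**Theorem 3.** *Assume $h>0$. There are $\gamma,c'>0$ and an event $\mathcal E$, depending only on $(G,G')$ and holding w.h.p. in the original model, on which $G\wedge G'$ is admissible, such that for large $n$ and all $k\ge0$,*
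$$\mathbb M\big[e^{\gamma v(K)};\ \mathcal E,\ \operatorname{ex}(K)\le k\big]\le n^k\exp(2n^{1-c'}).$$
*If $\kappa\theta<h$, then $\mathbb M[e^{\gamma v(K)};\mathcal E]\le\exp(2n^{1-c'})$. If moreover $s^2<\alpha$, we may take $\mathbb M[e^{\gamma v(K)};\mathcal E]=O(1)$.*

*Proof of Theorem 1(i).* A uniform permutation has at least $t$ fixed points with probability at most $1/t!$. Splitting according to whether $v(K)\ge t$ gives, for integer $t$,
$$\mathbb M(\mathcal E,\ \operatorname{Fix}(\sigma)\ge2t)\le e^{-\gamma t}\,\mathbb M[e^{\gamma v(K)};\mathcal E]+C_1^t/t!.\tag{4}$$
Since $\mathbb P(L<x)\le x$, the event $\mathcal E'=\mathcal E\cap\{L\ge1/n\}$ holds w.h.p. in the original model. Taking $t=\lceil n^{1-c'/2}\rceil$ gives $\mathbb E[\operatorname{Fix}(\sigma);\mathcal E']=O(n^{1-c'/2})$.

Put $q_{uv}=\mathbb P(\pi^*(u)=v,\ \mathcal E'\mid G,H)$. For any estimator, Cauchy–Schwarz gives
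$$\mathbb E[\operatorname{ov}(\hat\pi,\pi^*);\mathcal E']^2\le n\,\mathbb E\sum_{u,v}q_{uv}^2\le n\,\mathbb E[\operatorname{Fix}(\sigma);\mathcal E'].\tag{5}$$
Markov's inequality concludes, with $\delta=c'/5$. ∎

## 3. Reading the measure $\mathbb M$ tree-wise

### 3.1 Trees and bushes

All tree laws are taken at $\lambda=1/s$. Let $Q_d$ be the law of the Poisson$(\lambda)$ Galton–Watson tree cut at depth $d$. Let $P_d(t,t')=Q_d(t)N_d(t,t')$ be the law of the correlated pair, and let $L_d=P_d/(Q_d\otimes Q_d)$. Then $\mathbb E_{P_d}\log L_d\uparrow I$.

A tree is the multiset of the subtrees of the children of its root. Thus $N_{d+1}$ is the kernel (2) with $p=N_d$ and $b=\lambda(1-s)Q_d$. Dividing by $Q_{d+1}$ gives the known recursion
$$L_{d+1}(t,t')=e\sum_{\varphi}(1-s)^{D-2|\operatorname{dom}\varphi|}\prod_{i\in\operatorname{dom}\varphi}s^2L_d(t_i,t'_{\varphi(i)}),\tag{6}$$
where $D$ is the sum of the two root degrees.

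Let $N_d^+\le N_d$ be the part of the kernel in which some vertex at depth $d$ survives, with $N_0^+=N_0$. The mass $p_d$ of $Q_d(t)N_d^+(t,t')$ is the probability that a critical Poisson tree reaches depth $d$. In particular $p_d\to0$.

Let $Z_d(x)$ be the generating function, by edges, of unlabelled rooted trees of height at most $d$. It is finite for $x<1$, by Pólya's recursion $Z_{d+1}(x)=\exp\sum_{w\ge1}x^wZ_d(x^w)/w$. Its limit $Z$ satisfies $xZ(x)<1$ for $x<\alpha$ [Ott48].

A *bush* $B$ is a rooted tree of height at most $d$ together with an automorphism, up to isomorphism. Let $a(B)$ be the number of automorphisms commuting with the given one. Then $\sum_Bx^{e(B)}/a(B)=Z_d(x)$.

The children of the root fall into cycles. A cycle of length $w$ carries a bush $B'$ of height at most $d-1$: the subtree of one child, with the $w$-th power of the automorphism. If the type $(w,B')$ occurs $m$ times, it contributes the factor $(w\,a(B'))^m\,m!$ to $a(B)$.

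We define recursively a law $\mathcal D_d^\tau(B)$ on families of trees $(T_t)_{t\in\mathbb Z/\tau}$, trivial for $d=0$. For $d\ge1$, the children of the root come from two independent sources, with all times read modulo $\tau$.

- At each time, Poisson$(\lambda(1-s))$ trees of law $Q_{d-1}$ are born. Each evolves by $N_{d-1}$ and survives each step with probability $s$.
- Each cycle $(w,B')$ of $B$ contributes an independent sample of $\mathcal D_{d-1}^{w\tau}(B')$.

**Lemma 4.** *We have*
$$\sum_B\frac{s^{\tau e(B)}}{a(B)}\,\mathcal D_d^\tau(B)=\prod_{t\in\mathbb Z/\tau}N_d(T_t,T_{t+1}).$$
*The same sum over bushes of height exactly $d$ is at most $\prod_tN_d^+(T_t,T_{t+1})$. Consequently, for $\tau=2r$, the function $\prod_{0\le i<r}L_d(T_{2i},T_{2i+1})^{-1}$ has integral $1$ against the first sum, and at most $p_d^r$ against the second.*

*Proof.* We use induction on $d$. Apply Lemma 3 on $\{\text{trees of height}\le d-1\}\times\mathbb Z/\tau$, with time advancing at each step. The loops of length $w\tau$ have measure $(s^{w\tau}/w)\prod_{t\in\mathbb Z/w\tau}N_{d-1}(T_t,T_{t+1})$. Insert the induction hypothesis and expand $\exp(\Lambda)$. The formula for $a(B)$ gives the identity.

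Let $\Lambda_1$ be the part of $\Lambda$ coming from bushes of height $d-1$, and let $\Lambda^+$ be the loop measure built from $N_{d-1}^+$. By induction $\Lambda_1\le\Lambda^+\le\Lambda$. So the second sum is at most $W*(\exp\Lambda-\exp(\Lambda-\Lambda^+))$.

In (2), split each factor $N_{d-1}$ into $N_{d-1}^+$ and the remainder. The last measure collects the terms containing a cycle made only of factors $N_{d-1}^+$. Such a term has a factor $N_{d-1}^+$ at every time step, so it occurs in $\prod_tN_d^+$.

Finally, $N_d(T_{2i},T_{2i+1})/L_d(T_{2i},T_{2i+1})=Q_d(T_{2i+1})$. Both integrals therefore factorize over the pairs $(T_{2i+1},T_{2i+2})$. ∎

We can now justify the definition of $s_*$. Lemma 4 with $\tau=2$ gives $\mathbb E_{P_d}L_d=Z_d(s^2)$, as in [GMS24]. By Jensen's inequality $I\le\log Z(s^2)$, so $h>0$ for $s^2<\alpha$. Augmenting the two trees further, independently, turns the model with parameter $s$ into the model with any smaller parameter. Hence $I$ is nondecreasing. It is positive, while $2\log(1/s)$ decreases strictly to $0$, and the claim follows.

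### 3.2 Scores

The sign of $h$ is a first-moment condition. The next result, proved in Appendix A, upgrades it to an exponential moment. This is what lets us go past $\sqrt\alpha$, where second moments diverge.

**Proposition 1.** *If $h>0$, then for every $\eta>0$ there is $\delta\in(0,1)$ with $\sup_d\mathbb E_{P_d}L_d^\delta<e^{\delta(I+\eta)}$.*

A *score* is a function
$$f=\log\frac{\min(L_d,M)+1/M}{1+1/M}.$$
It is bounded and satisfies $\sum_tQ_d(t)e^{f(t,t')}\le1$ for every $t'$. As $M\to\infty$ it tends to $\log L_d$, and $e^{-f}\le2(1+1/L_d)$ for $M\ge1$.

For $S\subseteq G\wedge G'$ and $u\in V(S)$, let $T_u$ and $T'_u$ be the depth-$d$ trees of non-backtracking walks from $u$ in $G-E(S)$ and $G'-E(S)$. Put $f_u=f(T_u,T'_u)$.

### 3.3 Skeletons and decoupling

Given a connected graph, delete all its leaves simultaneously, $d$ times. What remains is its *skeleton*. If at most one vertex remains, the graph is a tree of radius at most $d$, and we take a central vertex as its skeleton.

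The graph is recovered by attaching a tree of height at most $d$ to each skeleton vertex. At a leaf of the skeleton, this tree has height exactly $d$.

Let $\sigma$ be an automorphism of $K$, and let $S$ be a $\sigma$-invariant union of skeletons of components of $K$, each with at least one edge. A cycle $O$ of $\sigma$ on $V(S)$, of length $r$ and containing $u$, carries a bush $B_O$: the tree attached at $u$, with the automorphism $\sigma^r$.

**Lemma 5.** *Fix $d,r_0,b_0$. Consider one of the following families $(X_i)_{i\in\mathcal I}$.*

*(a) The pairs of depth-$d$ trees in $(G,G')$ at the vertices of a fixed set $\mathcal I$ of size at most $\varepsilon_nn$. Their ideal law is $P_d$, or $Q_d\otimes Q_d$ if the graphs are independent.*

*(b) Under $\mathbb M$, given a simple $K$ with $v(K)\le\varepsilon_nn$ and given $\sigma$ on $V(K)$: the tuples $X_O=(T_{\sigma^{-i}u},T'_{\sigma^{-i}u})_{0\le i<r}$, over the cycles $O$ as above with $r\le r_0$ and $e(B_O)\le b_0$. Their ideal laws are $\mathcal D_d^{2r}(B_O)$.*

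*There is a coupling with independent variables $\bar X_i$ of the ideal laws such that the number $Y$ of defects, meaning indices with $X_i\ne\bar X_i$, satisfies*
$$\mathbb P(Y>\eta|\mathcal I|)\le e^{-A|\mathcal I|}$$
*for all fixed $\eta,A>0$ and large $n$, uniformly over these families. In (a), a vertex within distance $d$ of another vertex of $\mathcal I$ may also be counted as a defect.*

The proof is in Appendix B. We use the lemma as follows. Let $F$ be a sum of $O(|\mathcal I|)$ bounded terms, with each $X_i$ entering $O(1)$ of them. Then
$$\mathbb Ee^{F(X)}\le e^{o(|\mathcal I|)}\,\mathbb Ee^{F(\bar X)}.\tag{7}$$

## 4. Truncation along skeletons, proof of Theorem 3

### 4.1 Choice of constants

We choose the constants in the following order.

1. Take $\eta>0$ with $8\eta\le h$, and with $8\eta\le h-\xi$ if $\xi<h$.
2. Take $\delta$ from Proposition 1. Put $\nu=e^{-\delta\eta}$, take $\omega$ from Lemma 1(b), and put $A=\delta^{-1}\log(1/\omega)$.
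3. Take $d$ such that $q:=2(p_d+s^d)\le s\omega e^{-A}$.
4. Take $r_0$ such that $Z_d(s)\le e^{\eta r}$ and $s^{d(r-1)}Z_d(s)\le q^r$ for all $r>r_0$.

For a score $f$ of depth $d$ and a size bound $b_0$, define
$$F_r(B)=\begin{cases}\displaystyle\int\exp\Big(-\sum_{0\le i<r}f(T_{2i},T_{2i+1})\Big)\,d\mathcal D_d^{2r}(B)&r\le r_0,\ e(B)\le b_0,\\ e^{r\|f\|_\infty}&r\le r_0,\ e(B)>b_0,\\ 1&r>r_0.\end{cases}$$

We next take $M$ large, then $b_0$ large, then $\gamma\le\eta$ small with $s^2e^{4\gamma}\le s$. We can arrange that $\mathbb E_{P_d}e^{\delta f}\le e^{\delta(I+\eta)}$ and that, for all $r\ge1$,
$$\sum_B\frac{(s^2e^\gamma)^{re(B)}}{a(B)}F_r(B)\le e^{\eta r},\qquad\sum_{B\text{ of height }d}\frac{(s^2e^\gamma)^{re(B)}}{a(B)}F_r(B)\le q^r.\tag{8}$$
For $r\le r_0$ this follows from Lemma 4 and dominated convergence. For $r>r_0$ it follows from step 4.

Finally, take $c>0$ such that $(C_1e^\gamma Z_d(s))^{c\log n}\le\sqrt n$, and put $c'=\min(c\delta\eta/2,\,1/3)$.

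### 4.2 The good event

Let $\mathcal E$ be the event that $G$ and $G'$ are simple, that (3) holds, and that:

- **(E1)** At most $n/(\log n)^{1/3}$ vertices lie in components of $G\wedge G'$ with more than $c\log n$ vertices.
- **(E2)** Let $S\subseteq G\wedge G'$ have at most $\varepsilon_nn$ vertices and no component smaller than $c\log n$. Let $U$ be the set of vertices on cycles of length at most $r_0$ of some automorphism of $S$. Then
$$\sum_{u\in U}f_u\le(I+4\eta)v(S)+A\operatorname{lf}(S)+n^{1-c'}.$$

By (1), (E1) holds w.h.p. For (E2), we bound the expected number of admissible two-coloured subgraphs that violate it.

An unlabelled $S$ has at most $n^{v-e}\mu^e/|\operatorname{Aut}S|$ copies in expectation. By (7) and Chernoff's bound, a given copy with a given $U$ violates (E2) with probability at most
$$e^{-\delta n^{1-c'}}\,\nu^{3v}\,\omega^{\operatorname{lf}(S)}\,e^{o(v)}.$$

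On a component $S_i$, the set $U$ is either empty or determined by the period $w\le r_0$ of $S_i$ and the restriction of $\sigma^w$ to $S_i$. So there are at most $\prod_i(r_0+1)|\operatorname{Aut}S_i|$ choices of $U$. The product of the $|\operatorname{Aut}S_i|$ cancels $|\operatorname{Aut}S|$, except for the factorials of the multiplicities of the components.

Admissibility gives $\mu^e\omega^{-\operatorname{ex}}=e^{o(v)}$, and a component satisfies $n^{v-e}\le n^{1-\operatorname{ex}}$. The expected number of violations is therefore at most
$$\exp\Big(-\delta n^{1-c'}+(r_0+1)\,n\sum_{\substack{S\text{ connected}\\ v(S)\ge c\log n}}\nu^{v(S)}\zeta(S)\Big)\le\exp\big(-\delta n^{1-c'}+O(n^{1-c\delta\eta})\big)\to0.\tag{9}$$

### 4.3 Summing over $K$

On $\mathcal E$, the graph $K$ is admissible. We repeatedly use the following fact. If a class of connected graphs has weights at most $s$ and total weight $\Sigma$, then the multisets of these graphs have total weight at most $e^{\Sigma/(1-s)}$.

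**Step 1: $v(K)>\varepsilon_nn$.** Here $e^{\gamma v(K)}\le e^{-\gamma\varepsilon_nn}e^{2\gamma v(K)}$. Each component has weight $s^{2e}e^{2\gamma v}\le s$. There are at most $\sqrt n$ types of components with at most $c\log n$ vertices. By (E1), the other components cover at most $n/(\log n)^{1/3}$ vertices. This range therefore contributes at most
$$\exp\big(-\gamma\varepsilon_nn+O(\sqrt n)+O(n/(\log n)^{1/3})\big)=o(1).$$

**Step 2: small components.** Now let $v(K)\le\varepsilon_nn$. Call a component of $K$ *small* if its skeleton has fewer than $c\log n$ vertices. By the choice of $c$, the small components have total weight $\sum s^{2e}e^{\gamma v}\le\sqrt n$. Summing over them costs a factor $e^{O(\sqrt n)}$.

**Step 3: the other components.** Let $S$ be the union of their skeletons. Summing over these components and averaging over their automorphisms amounts to the following:

- sum over unlabelled $S$;
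- average over $\sigma\in\operatorname{Aut}S$;
- for each cycle $O$ of $\sigma$, sum over $B_O$ with weight $1/a(B_O)$.

Indeed, both procedures weight each isomorphism class of graphs with an automorphism by the inverse of its number of symmetries. Cycles of leaves carry bushes of height $d$.

By (E2),
$$\mathbf 1_{\mathcal E}\le\exp\big((I+4\eta)v(S)+A\operatorname{lf}(S)+n^{1-c'}\big)\prod_{u\in U}e^{-f_u}.$$
By (7), the conditional expectation of the last product is at most $e^{o(v(S))}\prod_OF_{|O|}(B_O)$. Summing over bushes with (8), the contribution of $S$ is at most
$$e^{n^{1-c'}}\,s^{2e(S)}\,e^{(I+6\eta+o(1))v(S)}\,(qe^A)^{\operatorname{lf}(S)}.$$

A tree component has at least two leaves, so $2e(S)\ge2v(S)-\operatorname{lf}(S)$. Since $qe^A\le s\omega$, the contribution is at most
$$e^{n^{1-c'}}\,\zeta(S)\,\exp\big(\operatorname{ex}(S)\log n-(h-8\eta)v(S)\big).$$
The last factor is at most $n^k$ when $\operatorname{ex}(K)\le k$. When $\xi<h$, it is at most $1$ by admissibility. Lemma 1(b) now gives the first two bounds of Theorem 3.

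**Step 4: the case $s^2<\alpha$ and $\xi<h$.** Take $\gamma$ with $x:=s^2e^\gamma<\alpha$, and take $c\le1/\xi$. This time call a component small if it has zero excess. Trees and unicyclic graphs have total weight at most
$$e^\gamma Z(x)+\sum_{l\ge3}(xZ(x))^l<\infty,$$
so Step 2 costs only a constant.

The remaining skeletons have positive excess, hence at least $c\log n$ vertices. Require (E2) only for graphs whose components all have positive excess, and without the term $n^{1-c'}$. The factor $n$ per component then disappears from (9). The expected number of violations becomes at most $\exp(O(n^{-c\delta\eta}))-1\to0$, and Step 3 gives $O(1)$. ∎

## 5. Above the threshold, proofs of Theorem 1(ii) and Theorem 2

Assume $\kappa\theta>h>0$ and put $m=n/\log^2n$. Fix $\xi_1\in(h,\kappa\theta)$ and $\eta=(\xi_1-h)/5$. Choose a score with $\mathbb E_{P_d}f\ge I-\eta$.

### 5.1 The likelihood ratio is large

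By Lemma 2, w.h.p. $J$ contains an admissible core $S$ with
$$c_1m\le v(S)\le Cm,\qquad\operatorname{ex}(S)\log n\ge\xi_1v(S).\tag{10}$$
W.h.p. every such core satisfies
$$\sum_{u\in V(S)}f_u\ge(I-2\eta)v(S).\tag{11}$$
Indeed, by (7) and Hoeffding's bound, the expected number of exceptions is at most $\sum_Sn^{-\operatorname{ex}(S)}\mu^{e(S)}e^{-c\eta^2v(S)}$. This tends to $0$ by Lemma 1(b) with $\nu$ close to $1$.

Let $\mathcal A$ be the event that some admissible core satisfying (10) embeds in both $G$ and $H$ with (11), the scores being computed along the two copies. We have just shown that $\mathcal A$ holds w.h.p.

For independent graphs, use (7), the bound $\mathbb E_{Q_d\otimes Q_d}e^f\le1$, and Lemma 1(b) with $\nu=e^{-\eta}$:
$$(Q\otimes Q)(\mathcal A)\le\sum_Sn^{-2\operatorname{ex}(S)}\lambda^{2e(S)}e^{-(I-2\eta-o(1))v(S)}\le\sum_S\zeta(S)\,e^{-(\xi_1-h-4\eta)v(S)}\le e^{-2c_2m}$$
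for some $c_2>0$. Hence $\mathbb P(\mathcal A,\ L<e^{c_2m})\le e^{-c_2m}$, and $L\ge e^{c_2m}$ w.h.p.

### 5.2 From a large likelihood ratio to fixed points

Put $k_1=c_2m/(2\log n)$. By Theorem 3,
$$\mathbb P\big(\mathcal E,\ L\ge e^{c_2m},\ \operatorname{ex}(K)\le k_1\big)\le e^{-c_2m}\,n^{k_1}\exp(2n^{1-c'})\to0.$$
So w.h.p. $\sigma$ restricts to an automorphism of a core $S\subseteq J$ of excess $k>k_1$, namely the largest core of $K$. By Lemma 2, $e(S)=O(m)=O(k\log n)$.

Apply Lemma 1(c) with $a=1/2$. The expected number of such cores in $J$ having an automorphism with $\operatorname{ex}(S_\sigma)\le k/2$ is at most
$$\sum_{k>k_1}\big(C\,n^{-1/4}\log^3n\big)^k\to0.$$
Hence w.h.p. $\operatorname{ex}(S_\sigma)\ge k_1/2$. By (3),
$$\operatorname{Fix}(\sigma)\ge v(S_\sigma)\ge\frac{c_2m}{4\xi}.$$

For the upper bound, Lemma 2 gives $\operatorname{ex}(K)\le\operatorname{ex}(J)=O(m/\log n)$ w.h.p. On this event, the bound of Theorem 3 is $e^{O(m)}$. Apply (4), restricted to this event, with $t$ a large multiple of $m$. This gives $\operatorname{Fix}(\sigma)=O(m)$ w.h.p. and proves Theorem 1(ii). ∎

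*Proof of Theorem 2.* If $\kappa\theta>h$, the event $\mathcal A$ separates the two laws. If $\kappa\theta<h$, Theorem 3 gives $\mathbb E[L;\mathcal E]=\mathbb M(\mathcal E)=O(1)$. Thus $L$ is tight, which gives contiguity. Passing to simple graphs changes the edge probability of the null model by $O(n^{-2})$, which is negligible in total variation.

Finally, (4) gives $\mathbb M[\operatorname{Fix}(\sigma);\mathcal E]=O(1)$. Applying (5) on $\mathcal E\cap\{L\ge x\}$, for small fixed $x>0$, shows that every overlap is $O_{\mathbb P}(\sqrt n)$. ∎

## 6. Matching thin trees, proof of Theorem 1(iii)

### 6.1 Upper bound

This is the symmetry argument of [GLM21], made quantitative, and it holds for every $s$. In the Poisson model, tell the estimator which edges of $G$ and of $H$ are two-coloured. Then $\pi^*$ is uniform among the isomorphisms between the two copies of the two-coloured graph. The expected overlap is therefore at most the expected number of vertex orbits of that graph.

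There are at most $\sqrt n$ rooted trees with at most $(\log n)/4$ vertices. By (1), the expected number of orbits is $O(n/\sqrt{\log n})$.

### 6.2 Certificates

Let $h<0$. Choose a score with $a:=\mathbb E_{P_d}f>2\log(1/s)$. We take $\eta_0$ small, then $\eta$ much smaller, then $A$ large, and we put $\ell_0=A\log n$. The symbol $o_\eta(1)$ denotes a quantity tending to $0$ as $n\to\infty$ and then $\eta\to0$.

A tree $S$ with $\ell\in[\ell_0,3\ell_0]$ vertices is *thin* if
$$\sum_{u:\ \deg u\ne2}(\deg u)^2\le\eta\ell.$$
By Lemma 1(b), there are at most $e^{o_\eta(1)\ell}$ thin trees of size $\ell$.

A *pattern* is a partial injection $\psi$ of $V(S)$ into itself. The edges that $\psi$ maps to edges form a forest on $\operatorname{dom}\psi$. Let $q(\psi)$ be its number of components, counting isolated vertices.

This forest has at most $2q+\eta\ell$ vertices of degree at most $1$. Hence at most $4q+3\eta\ell$ other edges of $S$ touch it, and we call these its *boundary edges*. The forest is determined by its boundary edges and one vertex per component. It has at most $(2\ell)^q\prod_{\deg u\ge3}(\deg u)!$ embeddings in $S$. Therefore
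$$\#\{\psi:q(\psi)=q\}\le\ell^{Cq}\,e^{o_\eta(1)\ell}.\tag{12}$$

Put $w_\psi(u)=1/3$ if $u$ lies on a cycle of $\psi$, fixed points included, and $w_\psi(u)=1$ otherwise. Given embeddings $i:S\to G$ and $j:S\to H$, let $f_u$ be the score of the trees at $i(u)$ in $G-E(i(S))$ and at $j(u)$ in $H-E(j(S))$. Call $(S,i,j)$ a *certificate* if $S$ is thin and
$$\sum_uw_\psi(u)(f_u-a)\ge-\eta_0\ell\quad\text{for every pattern with }q(\psi)\le\sqrt\ell.\tag{13}$$

**Lemma 6.** *W.h.p. the following hold.*

*(a) $J$ contains disjoint thin trees covering at least $cn/\sqrt{\log n}$ vertices.*

*(b) Every thin subtree of $J$, with its true correspondence, is a certificate.*

*(c) Every certificate has at least $\eta_0\ell$ vertices $u$ with $j(u)=\pi^*(i(u))$.*

*Proof.* (a) In a uniform rooted labelled tree of size $k$, keep the vertices whose subtree of descendants has height at least $r$. These subtrees have empirical law converging to the critical Poisson Galton–Watson law [Ald91]. So the kept tree has $(p_r+o_{\mathbb P}(1))k$ vertices.

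In the limit, a vertex has Poisson$(p_r)$ kept children, and it is a kept leaf with probability $p_r-p_{r+1}\le p_r^2/2$. Degrees have bounded third moments, so the sum defining thinness is $(O(p_r^2)+o_{\mathbb P}(1))k$. Fix $r$ with $p_r$ much smaller than $\eta$, and put $k_2=1.2\,\ell_0/p_r$.

By the standard first and second moments for tree components, $J$ has $\Theta(nk_2^{-3/2})$ tree components with size in $[k_2,2k_2]$ w.h.p. Given their sizes, they are independent uniform trees. A fraction $1-o(1)$ of them yield a thin tree, which proves (a).

(b) By (7), (12) and Hoeffding's bound, the expected number of exceptions is at most $\sum_\ell n\,e^{(o_\eta(1)-c\eta_0^2)\ell}$. This tends to $0$ for large $A$.

(c) Take $\pi^*=\mathrm{id}$ and classify the pairs $(i,j)$ by the pattern $\psi=i^{-1}\circ j$. Put $o=|\operatorname{dom}\psi|$ and $q=q(\psi)$. The two copies share $o$ vertices and $o-q$ edges, and the shared edges are two-coloured. The expected number of pairs with this pattern is at most
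$$n^{2-q}\,\lambda^{2(\ell-1-o+q)}\,\mu^{o-q}.\tag{14}$$
By (12), the patterns with $q>\sqrt\ell$ contribute $o(1)$ in total.

Now let $q\le\sqrt\ell$, and let $\psi$ have fewer than $\eta_0\ell$ fixed points. Let $z\le o$ be the number of vertices on its cycles. Fix the colours of the prescribed edges, and apply Lemma 5(a) to the rest of the configuration, at the vertices of the two copies. Apart from defects, the prescribed edges affect only the trees at endpoints of boundary edges in either copy. There are $O(\eta\ell+q)$ of these.

For the ideal variables, the expectation of $\exp\sum_uw_\psi(u)f_u$ factorizes over the paths and cycles of $\psi$.

- A path contributes at most $1$. Integrate from its first vertex, using $\sum_tQ_d(t)e^{f(t,t')}\le1$.
- A cycle of length at least $2$ contributes at most $1$. The two arguments of each factor are independent, and the factors split into three classes of independent factors, so Hölder's inequality applies.
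- A fixed point contributes at most $e^{\|f\|_\infty}$.

So (13), for this particular $\psi$, has probability at most
$$\exp\big(-a(\ell-z)-az/3+(C\eta_0+o_\eta(1))\ell\big).$$
The count (14) is at most $n^2s^{-2(\ell-z)}e^{o(\ell)}$. Since $a>2\log(1/s)$, the product is at most $n^2e^{-c\ell}$, with $c$ independent of $\eta$ and $A$. Summing over trees and patterns gives $o(1)$ for large $A$. ∎

### 6.3 The estimator

List all certificates. There are polynomially many trees and patterns to check, and w.h.p. polynomially many embeddings. Scan the list while building a partial matching. Accept a certificate if at most $\eta_0\ell/2$ of its pairs $(i(u),j(u))$ use an already matched vertex, and then add its other pairs. At the end, complete the matching arbitrarily.

By Lemma 6(c), at least a fraction $\eta_0/2$ of the added pairs is correct. By (b), each tree from (a) ends with at least a fraction $\eta_0/2$ of its pairs touching a matched vertex. An added pair touches at most two true pairs. The overlap is therefore at least $(\eta_0^2/8)\,cn/\sqrt{\log n}$. ∎

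## Appendix A. Proof of Proposition 1

Let $X_d=\log L_d$ under $P_d$. We have $\mathbb P(X_d\le-t)\le e^{-t}$ and $\mathbb EX_d\le I$. By Taylor expansion in $\delta$, it suffices to find one $\delta>0$ with $\sup_d\mathbb Ee^{\delta X_d}<\infty$.

For independent trees, $(L_d)$ is a martingale bounded in $L\log L$. Conditional Jensen's inequality, applied to its limit, gives $\sup_d\mathbb E(X_d-x)_+\to0$ as $x\to\infty$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $x\to\infty$, uniformly in $d$. In particular, $p:=\mathbb P(X_d>x)=o(1/x)$.

Put $\delta=x^{-2}$ and $g(y)=\delta^{-2}(e^{\delta y}-1-\delta y)\mathbf 1_{y>0}$. Define
$$\Psi_d=\mathbb E\,g(X_d-x),\qquad u=\mathbb E\,g'(X_d-x)=\delta\Psi_d+\mathbb E(X_d-x)_+.$$
Let $c=\min(h,1)/2$. We claim that $\delta\Psi_d\le c$ implies
$$\Psi_{d+1}\le\Psi_d-hu+u^2/2+o(1).\tag{15}$$
The right side is then at most $(1-h\delta/2)\Psi_d+o(1)$. So for a large fixed $x$, we get $\delta\Psi_{d+1}\le c$. Since $\Psi_0=0$, induction gives $\mathbb Ee^{\delta X_d}\le e^{\delta x}(1+\delta u)\le2$ for all $d$. It remains to prove (15).

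**Step 1: isolating the big pairs.** Under $P_{d+1}$, the children of the two roots consist of a Poisson$(1)$ number of twin pairs of law $P_d$, together with independent private children. Let $D$ be the total number of children, and let $L_{(i)}$ be the likelihood ratio of twin pair $i$.

Let $\mathcal B$ be the set of *big* pairs, those with $Y_i:=\log L_{(i)}-x>0$. Its size $b$ is Poisson$(p)$, and the big pairs are independent of the other children. Put $V=\sum_{i\notin\mathcal B}(\log L_{(i)})_+\le xD$.

Group the terms of (6) by the set $A\subseteq\mathcal B$ of big pairs that are matched as twins:
$$L_{d+1}=\sum_{A\subseteq\mathcal B}R_A\prod_{i\in A}s^2L_{(i)}.$$
Here $R_{\mathcal B}$ is the likelihood ratio after all big pairs are deleted.

For any set $A$ of pairs, let $\Xi_A\ge1$ be the sum of $\prod L_d$ over the partial matchings that avoid $A$ and match no child with its twin. Separating twin edges from the others, and then separating the edges that touch big pairs from the others, gives
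$$(1-s)^D\le R_A\le e\,2^De^V\,\Xi_A,\qquad R_A\le(1-s)^{-D}\,\Xi_A\,R_{\mathcal B}.\tag{16}$$
Each product in $\Xi_A$ splits into three classes of independent factors of mean $1$. By Hölder's inequality, given the numbers of children, $\mathbb E\,\Xi_A^{1/3}\le D^D$.

**Step 2: discarding bad terms.** Call $A$ *bad* if $D>x^{1/10}$ or $\Xi_A>\exp(x^{1/5})$. Write $L_{d+1}=L_{\rm good}+L_{\rm bad}$ accordingly. Given the numbers of children, $\Xi_A$ is independent of the pairs in $A$, and $\mathbb EL_{(i)}^\delta\le2$. By (16), the conditional mean of $L_{\rm bad}^\delta$ is at most
$$C^{D+1}D^{3\delta D}\ \text{ if }D>x^{1/10},\qquad C^{D+1}D^De^{-x^{1/5}/4}\ \text{ otherwise}.$$
Since $\mathbb P(D=k)\le C^kk^{-k/2}$, we get $\mathbb EL_{\rm bad}^\delta=o(\delta^2)$. Also $g'(y-x)\le e^{\delta y}/\delta$, so
$$g(X_{d+1}-x)\le g(\log L_{\rm good}-x)+\delta^{-2}L_{\rm bad}^\delta.$$

Let $\Omega$ be the event that there are at most $x^{1/10}$ children outside the big pairs and that $\Xi_{\mathcal B}\le\exp(x^{1/5})$. Put $z=\mathbf 1_\Omega\log R_{\mathcal B}$, which is independent of the big pairs. By (16), applied with the big pairs deleted,
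$$-x^{1/3}\le z\le V+x^{1/3},\qquad|z|\le2x^{1.1},\qquad\mathbb Ez^2=O(x).$$
The law of $\log R_{\mathcal B}$ is that of $X_{d+1}$ given $b=0$. Since $\mathbb P(\Omega)\to1$ and the lower tails are exponential, $\mathbb Ez\le I+o(1)$.

We have $L_{\rm good}=0$ unless $\Omega$ holds and $b\le x^{1/10}$. In that case (16) gives $L_{\rm good}\le e^z\prod_{i\in\mathcal B}(s^2L_{(i)}+e^{x^{1/3}})$, so that
$$\log L_{\rm good}-x\le z+(b-1)x+\sum_{i\in\mathcal B}Y_i+b\,(2\log s+o(1)).$$

**Step 3: summing over $b$.**

*Case $b=0$.* We have
$$g(z-x)\le2(V-x)_+^2+2x^{2/3}\mathbf 1_{V>x/2}.$$
The second term has mean $o(1)$, because $\mathbb EV=O(1)$. The summands $V_i$ of $V$ are at most $x$, so $(V-x)_+^2\le\mathbf 1_{V>x}\sum_{i\ne j}V_iV_j$. These double sums are uniformly integrable. The contribution is $o(1)$.

*Case $b=1$.* Put $z'=z+2\log s+o(1)$. Then $\mathbb Ez'\le-h+o(1)$ and $\delta|z'|=o(1)$. Taylor's formula gives
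$$g(Y+z')\le g(Y)+z'g'(Y)+z'^2e^{\delta Y}.$$
The contribution is at most
$$e^{-p}\big(\Psi_d+u\,\mathbb Ez'+(p+\delta u)\,O(x)\big)\le e^{-p}\Psi_d-hu+o(1).$$

*Case $2\le b\le x^{1/10}$.* Put $Y_0=(b-1)x+z_+$ and use the identity
$$g\Big(\sum_{i=0}^bY_i\Big)=\sum_{i=0}^bg(Y_i)+\sum_{\substack{E\subseteq\{0,\dots,b\}\\|E|\ge2}}\delta^{|E|-2}\prod_{i\in E}g'(Y_i).$$
Since $\delta Y_0=o(1)$, we have $g(Y_0)\le Y_0^2$ and $g'(Y_0)\le2Y_0$. For $i\ge1$, the means of $g(Y_i)$ and $g'(Y_i)$ are $\Psi_d/p$ and $u/p$. Summing against the Poisson weights gives the following bounds.

- The terms $g(Y_i)$ with $i\ge1$ contribute at most $(1-e^{-p})\Psi_d$.
- The sets $E$ of size $2$ not containing $0$ contribute at most $u^2/2$.
- All other terms contribute $O(p^2x^2+px+\delta x)=o(1)$.

Adding the three cases proves (15). ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

(a) Choose a plane spanning forest of the quotient. Choose representatives of the vertex orbits so that its edges lift to edges between representatives. Record the forest, the orbit lengths, and the number of further edge orbits starting at each vertex orbit. This gives at most $C^t$ possibilities.

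Each further edge orbit is determined by one neighbour of the representative. Suppose component $i$ of the quotient has $e-v=\chi_i$ and lifts to $n_i$ vertices. It has $\chi_i+1$ further edges, hence at most $n_i^{\chi_i+1}$ choices. Since $\prod_in_i\le4^t$ and $n_i\le2t$, the bound follows.

For (b) and (c), a *bare path* is a maximal path whose inner vertices have degree $2$. The *shape* of a graph with no cycle component is the simple graph obtained by giving every bare path length $4$.

(b) A connected graph other than a cycle, with $j$ leaves and excess $k$, has at most $3(j+k)$ bare paths. By (a) there are at most $C^{j+k}n^k$ shapes. For each shape, summing $\nu^v\le\nu^{e-k}$ over the path lengths gives at most $\nu^{-k}(1-\nu)^{-3(j+k)}$. So for small $\omega$, connected graphs have bounded total weight, cycles included. Their weights are at most $\nu<1$, so multisets of them also have bounded total weight.

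(c) The core has at most $3k$ bare paths, hence at most $(Ce/k)^{3k}$ choices of lengths. The automorphism acts on the shape, and no power of it reverses an edge. The fixed subgraph of the shape has excess at most $ak$.

Let $\Gamma'$ be the part of the shape lying over the quotient components of positive excess. Let $\Gamma'_t$ consist of its vertices and edges with orbits of length at most $1/t$. This is a subgraph, possibly with isolated vertices. The excess of the quotient is
$$\sum_{\text{edges of }\Gamma'}\frac1{|\text{orbit}|}-\sum_{\text{vertices of }\Gamma'}\frac1{|\text{orbit}|}=\int_0^1(e-v)(\Gamma'_t)\,dt\le\frac k2+\frac{ak}2.$$
Apply (a) with $t=12k$. ∎

### B.2 Proof of Lemma 2

W.h.p. only the largest component has positive excess [JŁR00, Chapter 5]. By [DKLP11, Theorem 2], any property holding w.h.p. in the following model holds w.h.p. for the 2-core of that component. Take a random multigraph, the *kernel*, with prescribed degrees at least $3$. It has $(4/3+o(1))\varepsilon^3n$ vertices and $(2+o(1))\varepsilon^3n$ edges. Replace its edges by paths with independent geometric lengths of mean $(1+o(1))/\varepsilon$. In particular, the largest core has $(2+o(1))\varepsilon^2n$ vertices and excess $(2/3+o(1))\varepsilon^3n$.

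**Small subgraphs.** Suppose $\operatorname{ex}(S)\ge t\varepsilon v(S)$. Delete edges until the excess is $k=\lceil t\varepsilon v(S)\rceil$, and pass to the largest core. It has at most $2k/(t\varepsilon)$ edges. By Lemma 1(c) with $a=1$, the expected number of such cores is at most
$$\Big(\frac{Ce^{2/t}\,k}{t^3\varepsilon^3n}\Big)^k.$$
The sum over $1\le k\le t^3e^{-2/t}\varepsilon^3n/(2C)$ tends to $0$. This proves the last assertion, with $c=t^2e^{-2/t}/(4C)$. For large $t$ we have $c>3$, so w.h.p. no subgraph reaches the ratio $t\varepsilon$.

**Existence of the limit.** Put
$$\Phi_n(t)=\frac1{\varepsilon^3n}\max_S\big(e(S)-v(S)-t\varepsilon\,e(S)\big),$$
where the empty graph is allowed. The maximum is attained on a union of whole kernel paths.

Delete the $o(\varepsilon^3n)$ paths at kernel vertices of degree above $3$. For a large constant $b$, replace each length $l$ by $\lceil b\varepsilon l\rceil+2$, and replace $t\varepsilon$ by $t/b$. This changes $\Phi_n(t)$ by $O(t/b)+o(1)$. The new graph has degrees at most $3$. It converges locally, in probability, to a randomly subdivided cubic tree whose law depends only on $b$.

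We use [AS16, Theorem 1]: under local convergence to a limit of finite mean degree, the empirical law of the balanced loads converges, and the stop-loss transform of that law at $\tau$ is $|V|^{-1}\max_S(e(S)-\tau v(S))$. Here the loads are bounded, so this maximum converges. Take $\tau=(1-t/b)^{-1}$ and then let $b\to\infty$. It follows that $\Phi_n(t)$ converges in probability to a limit $\Phi(t)$ that does not depend on the sequence $\varepsilon$.

Put $\kappa=\sup\{t:\Phi(t)>0\}$. For $t<\kappa$, w.h.p. some subgraph has ratio above $t\varepsilon$, so $\kappa$ is finite. The largest core shows that $\kappa\ge1/3$. Finally, let $t'>t>\kappa$. W.h.p. any core of ratio at least $t'\varepsilon$ has $\Omega(\varepsilon^2n)$ vertices. Its existence would force $\Phi_n(t)=\Omega(1)$, which has vanishing probability. ∎

### B.3 Proof of Lemma 5

We prove (b). Case (a) is the same exploration in the coloured graph, without $\sigma$ and with $\mathcal I$ in place of $V(K)$.

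Extend $G_0=G$ and $G_1=G'$ by $G_{t+2}=G_t^\sigma$. Each edge of $G_t-K$ is alive during a time interval. Births at times $0$ and $1$ are independent Poisson variables of mean $\lambda(1-s)/n$ per pair, and lifetimes are geometric. The whole family is invariant under $(e,[t,t'])\mapsto(\sigma e,[t+2,t'+2])$. The tuple $X_O$ lists the trees at $u$ in $G_t-E(S)$ for $0\le t<2r$.

Explore the cycles $O$ one after another. Querying a vertex at a given time reveals, one at a time, the trajectories then incident to it. For each of them, reveal its other endpoint $y$ and the iterates $\sigma^iy$ with $|i|\le M_0$, where $M_0$ is a large constant. Continue to depth $d$.

Stop and declare a *failure* as soon as one of the following occurs:

- more than $M_0$ trajectories have been found;
- a time interval leaves $[-M_0,M_0]$;
- a newly revealed vertex lies in $V(K)$ or has been seen before.

The offending trajectory is revealed in full, with all the iterates it involves. Lifetimes are geometric, so fewer than $\sqrt{\varepsilon_n}\,n$ vertices are ever seen, outside an event of probability $\exp(-\Omega(\sqrt{\varepsilon_n}\,n))$.

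Consider the ideal exploration, in which every new endpoint lies on a new infinite orbit. No identification occurs below such an endpoint, so its subtree is a stationary chain for the tree kernel. At a vertex of $K$ with period $r$, births are independent over $2r$ consecutive times and then repeat. A cycle of $w$ children in $K$ gives a family of period $2rw$, read modulo $2r$. This is the recursion defining $\mathcal D_d^{2r}(B_O)$.

Couple the two explorations by giving the ideal endpoints and their iterates independent uniform labels. The unrevealed trajectories remain Poisson, and the unrevealed part of $\sigma$ remains uniform. So the explorations agree until a label is repeated, a label falls in $V(K)$, or a cap is exceeded, up to an error $o(1)$ from $\lambda\to1/s$. We count any such disagreement as a failure. Given the past, a failure has probability at most $\eta'$, which is arbitrarily small for large $M_0$ and then large $n$.

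This coupling requires that no earlier trajectory has touched the bushes of $O$. Only an offending trajectory can do so, and each one spoils at most one other cycle. For a spoiled cycle, draw $\bar X_O$ independently and count it as a defect.

Thus $Y$ is at most twice the number of failures, and
$$\mathbb P(Y>\eta|\mathcal I|)\le2^{|\mathcal I|}(\eta')^{\eta|\mathcal I|/2}+\exp(-\Omega(\sqrt{\varepsilon_n}\,n)).$$
Since $|\mathcal I|\le\varepsilon_nn$, this is at most $e^{-A|\mathcal I|}$ for small $\eta'$ and large $n$. ∎
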